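# *Festina*: The Price of Finish-Time Fairness, Attained with a Slow Virtual Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler for LLM agents on a shared server has two duties. No agent should finish later than under ideal fair sharing, and the average job completion time (JCT) should be close to optimal. Fair-queuing schedulers such as *Justitia* prove a guarantee of the first kind and measure the second. We determine what it costs to guarantee both.

Our insight is to run the virtual clock of fair queuing slightly slower than the server. The resulting scheduler, *Festina*, is online and needs no cost predictions. Against benchmarks that have a $1-\varepsilon$ fraction of its capacity, it finishes every agent before fair sharing does, and its average JCT is within a factor $O(e^{1/\varepsilon}/\varepsilon)$ of the optimum. Earlier ways of obtaining both guarantees needed twice the benchmarks' capacity. The exponential is unavoidable: every fair schedule, even an offline one, can be forced to lose a factor $\Omega(\varepsilon^2e^{1/\varepsilon})$. We also determine the trade-off when the fairness benchmark is the faster of the two, and show that the price is infinite without a slowdown.

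## 1 Introduction

LLM agents issue many inferences and compete for the memory of shared GPU servers. Their users want short completion times and protection from one another. *Justitia* (Yang et al., 2025) addresses both wishes by *selective pampering*: it serves agents in the order in which they would finish under Generalized Processor Sharing (GPS). Its authors bound each agent's delay relative to GPS, and they observe an average JCT close to that of shortest-remaining-first scheduling.

However, this leaves open whether finish-time fairness and efficiency can be *guaranteed* together. The standard guarantee for average JCT is *scalability*: a constant ratio against an optimum with a $1-\varepsilon$ fraction of the capacity, for every $\varepsilon>0$. GPS is not scalable, since it needs twice the capacity of the optimum (Edmonds, 2000). The known scalable schedulers do not come with the GPS guarantee. To our knowledge, it was not known whether fair and scalable schedules exist, even offline.

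Our insight is that a fair scheduler should save up its spare capacity. If the virtual clock runs slower than the server, the agents accumulate a lead over GPS. The scheduler can spend that lead to serve newcomers at full speed without breaking any promise.

In this paper, we propose *Festina*, which is fair queuing with such a slow clock, and we prove that it is essentially optimal. Let the server have speed $1$, GPS speed $\sigma$, and the optimum speed $\rho$, where $1/2<\rho\le\sigma<1$. The worst-case price of fairness is

$$\left(\frac{1-\rho}{1-\sigma}\right)^{\frac{2\rho-\sigma}{\sigma-\rho}},$$

up to factors polynomial in $1/(1-\rho)$ and $1/(2\rho-\sigma)$. At $\sigma=\rho$ the formula is read as its limit $e^{\rho/(1-\rho)}$. *Festina* attains this price without knowing future arrivals or agent costs, while the lower bound applies to schedules that know both.

We further show that pampering with the ordinary clock has an unbounded ratio for every $\rho>1/2$, and that the natural relaxations of fairness do not remove these obstacles. Finally, we transfer the guarantees to a server with growing KV caches.

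## 2 Background

### 2.1 Task-parallel LLM Agents

**Service model.** A *workload* is a finite set of agents, indexed in order of arrival. Agent $j$ arrives at time $a_j\ge0$ and has cost $C_j>0$, which for an LLM agent is its KV token-time (Yang et al., 2025). Let $C_{\max}=\max_jC_j$.

A *schedule of speed $s$* divides a service rate of at most $s$ among the agents that have arrived. The speed is $1$ unless stated otherwise. Agent $j$ completes at the time $f_j$ when it has received $C_j$, and its JCT, or flow time, is $f_j-a_j$. It is *active* at time $t$ if $a_j<t\le f_j$. The total JCT is the time integral of the number of active agents. This is the classical preemptive single-server model; Sec. 5.4 returns to individual inferences.

**Scheduling objectives.** GPS at speed $\sigma$ splits the rate $\sigma$ equally among its active agents. Let $\bar f_j$ be its completion times. A schedule is *$\sigma$-fair* if $f_j\le\bar f_j$ for all $j$.

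Let $\mathrm{OPT}_\rho$ be the least total JCT at speed $\rho$, with no fairness constraint. It is attained by Shortest Remaining Processing Time, or SRPT (Schrage, 1968). The *price of finish-time fairness* is

$$\Pi(\sigma,\rho)=\sup_{\text{workloads}}\ \frac{\text{least total JCT of a $\sigma$-fair schedule of speed }1}{\mathrm{OPT}_\rho}.$$

### 2.2 Related Works and Their Limitations

Fairness-centric schedulers descend from fair queuing and its virtual clock (Demers et al., 1989; Parekh & Gallager, 1993). Serving whole jobs in GPS completion order is the Fair Sojourn Protocol (FSP) of Friedman & Henderson (2003), who proved that it delays no job. Friedman & Hurley (2003) study the class of policies with this property, and Dell'Amico et al. (2015) extend it to other reference schedules. Cluster Fair Queueing (Chen et al., 2017) and *Justitia* apply the idea to parallel tasks. In our model, *Justitia* with exact costs is FSP. These schedulers have no constant-factor guarantee on average JCT against a nearly equal-speed optimum.

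Efficiency-centric schedulers have such guarantees even when costs are unknown. Shortest Elapsed Time First is scalable with ratio $1/\varepsilon$ (Kalyanasundaram & Pruhs, 2000), and Latest Arrival Processor Sharing is also scalable (Edmonds & Pruhs, 2012). Jäger et al. (2027) recently obtained scalability for a broad class of resource constraints. These schedulers favor young jobs and do not promise GPS completion times.

Two ways of obtaining both properties were known. GPS itself has a constant ratio when $\rho<1/2$, though not when $\rho>1/2$ (Edmonds, 2000). Alternatively, GPS and SRPT can run side by side when $\sigma+\rho\le1$. Neither covers any point with $1/2<\rho\le\sigma$, which is the range we treat.

## 3 Motivation

### 3.1 Insight

**Why does fairness cost anything?** Informally, take $\sigma=\rho=1-\varepsilon$, and let a few equal agents hold a backlog $W$. New agents arrive with total work rate $\rho$, each with cost equal to the common remaining cost under GPS.

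The optimum serves each newcomer at once and leaves only the initial agents waiting. GPS finishes nobody. Its backlog stays at $W$, while the number of agents holding it grows like $e^{\rho t/W}$. All these agents can then be made to fall due together. A fair schedule must clear them, so whatever backlog it still has moves onto a crowd of small newcomers.

**A slow clock limits the damage.** The real server is faster than this GPS by $\varepsilon$, so it drains the backlog by time $W/\varepsilon$. By then the crowd has grown by a factor of only $e^{\rho/\varepsilon}$. This suggests that the price is large but finite.

### 3.2 Challenges

First, the slow GPS itself still has an unbounded ratio. Finishing before GPS therefore proves nothing about efficiency, and the analysis must use the size of the lead.

Second, the lead can be badly distributed. Almost all of it may belong to a few large agents while many small ones wait. We must find a scale at which it is spread over many agents.

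## 4 Solution

### 4.1 Slow Virtual Clock

*Festina* has one parameter, $\sigma<1$. Let $N(t)$ be the number of agents active in GPS at speed $\sigma$, and define

$$V(0)=0,\qquad V'(t)=\frac{\sigma}{\max\{N(t),1\}},\qquad v_j=V(a_j),\qquad F_j=v_j+C_j .$$

By time $t\ge a_j$, GPS has given agent $j$ the service $\min\{V(t),F_j\}-v_j$. In particular, $V(\bar f_j)=F_j$.

### 4.2 Fair and Efficient Agent Queuing

On arrival, agent $j$ may supply any lower bound $L_j\in[0,C_j]$ on its cost. The choice $L_j=0$ is always available. If the agent has received service $x_j(t)$, its *tag* is

$$T_j(t)=v_j+\max\{L_j,\;x_j(t)\}.$$

**Queuing rule.** *Festina* gives the whole server to the active agents of smallest tag. If some of them have $x_j<L_j$, it serves the lowest-indexed such agent alone. Otherwise it shares the server equally among them.

With $L_j=C_j$ this is selective pampering with a slowed clock. With $L_j=0$ it uses no cost information. The analysis covers every choice of the $L_j$ and every way of breaking ties.

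**Running the clock without predictions.** Lemma A.2 shows that every agent active in *Festina* is active in GPS. Hence $N(t)$ counts the agents active in *Festina*, together with the completed agents that have $F_j\ge V(t)$. The costs of the latter are known, so the clock can be maintained online.

## 5 Evaluation

### 5.1 Setup

Our evaluation is a worst-case analysis, with proofs in the appendices. Unless stated otherwise, $1/2<\rho\le\sigma<1$. Put

$$\varepsilon=1-\rho,\qquad\delta=1-\sigma,\qquad
\Gamma=\begin{cases}(\varepsilon/\delta)^{(2\rho-\sigma)/(\sigma-\rho)},&\sigma>\rho,\\ e^{\rho/\varepsilon},&\sigma=\rho.\end{cases}$$

### 5.2 End-to-end Scheduling Performance

**Theorem 5.1 (Fairness and efficiency).** *On every workload, Festina with parameter $\sigma$ is $\sigma$-fair. For every $\rho\in(1/2,\sigma]$, its total JCT is at most*

$$\frac{83\,\Gamma}{\varepsilon\,(2\rho-\sigma)}\;\mathrm{OPT}_\rho .$$

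**Theorem 5.2 (Lower bound).** *There is an absolute constant $c_0>0$ such that $\Pi(\sigma,\rho)\ge c_0\,\varepsilon^2\,\Gamma$.*

Substituting for $\Gamma$ gives the two main regimes.

**Corollary 5.3 (The price of finish-time fairness).**

1. *With equal benchmarks, $\ln\Pi(1-\varepsilon,1-\varepsilon)=1/\varepsilon+O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*
2. *For fixed $\rho\in(1/2,1)$, $\Pi(1-\delta,\rho)=\Theta_\rho\big(\delta^{-(2\rho-1)/(1-\rho)}\big)$ as $\delta\to0$.*

*Festina attains both bounds online and without cost information.*

Thus any positive slowdown makes the price finite. For example, it is $\Theta(1/\delta)$ at $\rho=2/3$ and $\Theta(1/\delta^2)$ at $\rho=3/4$. Perfect predictions cannot improve these orders.

### 5.3 Ablation Study

We next ask whether a weaker promise could replace the slow clock or avoid the exponential. Fix $\alpha\ge1$ and $\beta\ge0$, and consider

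$$f_j-a_j\le\alpha(\bar f_j-a_j)+\beta C_{\max}\qquad\text{for all }j. \tag{1}$$

This covers both a bounded finish-time ratio and an additive delay of the kind proved for *Justitia*.

**Theorem 5.4 (Relaxed fairness).**

1. *Let $\sigma=1$ and $1/2<\rho\le1$. Every deterministic online scheduler that satisfies (1) on all workloads has an unbounded ratio against $\mathrm{OPT}_\rho$, even if it knows costs on arrival. For $\alpha=1$ the same holds for offline schedules.*
2. *Let $\sigma=\rho=1-\varepsilon$ with $\varepsilon\le1/5$. On some workload, every schedule satisfying (1) has total JCT at least $10^{-3}\varepsilon^{3\alpha+2}e^{1/\varepsilon}\,\mathrm{OPT}_\rho$.*

In particular, selective pampering with the ordinary clock needs the same doubling of capacity as GPS itself.

### 5.4 Overhead Analysis

Consider now a server with KV memory $M$ that runs in unit-time iterations. Agents arrive at integer times with all their inferences available. An inference with prompt length $p\ge1$ and $d$ decoding steps occupies $p+i$ units of memory in its $i$-th step, so its cost is $c=\sum_{i=1}^d(p+i)$. An agent's cost is the sum over its inferences.

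We assume that costs are known on arrival, that paused inferences are swapped out for free, and that $p+d\le\kappa M$ always holds, for some $\kappa<1$. Let $\tau$ be the largest value of $c/p$ over all inferences, and let $\mu=(1-\kappa)M$.

**Theorem 5.5 (KV-cache server).** *There is an online schedule for this server in which every agent completes at most $3\tau/(1-\kappa)$ later than under Festina with capacity $\mu$ and $L_j=C_j$.*

Both guarantees of Theorem 5.1 therefore hold up to this additive term per agent, against GPS with capacity $\sigma\mu$ and against every schedule with memory $\rho\mu$. The term does not depend on the number of agents or on how many inferences each has.

## 6 Conclusion

Finish-time fairness and scalability are compatible, and a slow virtual clock is enough to obtain both. The price is $e^{1/\varepsilon}$ up to polynomial factors, whether or not the scheduler knows the future. Our bounds leave a gap of order $\varepsilon^{-3}$ for equal benchmarks. They are worst-case statements and do not estimate performance on production traces.

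## References

- Bansal, N. and Harchol-Balter, M. Analysis of SRPT scheduling: Investigating unfairness. *SIGMETRICS*, 2001.
- Chen, C., Wang, W., Zhang, S., and Li, B. Cluster fair queueing: Speeding up data-parallel jobs with delay guarantees. *INFOCOM*, 2017.
- Dell'Amico, M., Carra, D., and Michiardi, P. On fair size-based scheduling. arXiv:1506.09158, 2015.
- Demers, A., Keshav, S., and Shenker, S. Analysis and simulation of a fair queueing algorithm. *SIGCOMM*, 1989.
- Edmonds, J. Scheduling in the dark. *Theoretical Computer Science*, 235, 2000.
- Edmonds, J. and Pruhs, K. Scalably scheduling processes with arbitrary speedup curves. *ACM Transactions on Algorithms*, 8, 2012.
- Feng, Y., Yang, Z., and Zhang, Y. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.
- Friedman, E. J. and Henderson, S. G. Fairness and efficiency in web server protocols. *SIGMETRICS*, 2003.
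- Friedman, E. J. and Hurley, G. Protective scheduling. Technical report, Cornell University, 2003.
- Jäger, S., Lindermayr, A., and Zondervan, B. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681, 2027.
- Kalyanasundaram, B. and Pruhs, K. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47, 2000.
- Mahajan, K., et al. Themis: Fair and efficient GPU cluster scheduling. *NSDI*, 2020.
- Motwani, R., Phillips, S., and Torng, E. Nonclairvoyant scheduling. *Theoretical Computer Science*, 130, 1994.
- Parekh, A. K. and Gallager, R. G. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Transactions on Networking*, 1, 1993.
- Schrage, L. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 16, 1968.
- Sheng, Y., et al. Fairness in serving large language models. *OSDI*, 2024.
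- Wierman, A. and Harchol-Balter, M. Classifying scheduling policies with respect to unfairness in an M/GI/1. *SIGMETRICS*, 2003.
- Yang, M., Wang, G., Luo, M., Liu, Y., Chen, C., Zhao, H., Feng, Y., Chen, Q., and Guo, M. Justitia: Fair and efficient scheduling of task-parallel LLM agents with selective pampering. arXiv:2510.17015, 2025.

## Appendix A. Delay Analysis

**Symbols.** The table lists the notation of Appendices A and B.

| Symbol | Meaning |
|---|---|
| $A(t),\ N(t),\ N^*(t)$ | Number of active agents in *Festina*, in GPS at speed $\sigma$, and in SRPT at speed $\rho$ |
| $x_j(t),\ x_j^*(t)$ | Service received by agent $j$ in *Festina* and in SRPT |
| $v_j,\ F_j,\ T_j(t)$ | Virtual arrival time, virtual finish time, and tag |
| $k_j(t)$ | *Rank* of $j$: the number of agents $i\le j$ active in GPS |

Tags are continuous and nondecreasing. A tag rises only while its agent is served, and it never exceeds $F_j$.

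**Lemma A.1 (Busy window).** *Suppose some agent active in Festina at time $t$ has tag at most $z$. Then there is an arrival time $b<t$ such that Festina is busy throughout $(b,t]$, and the set*

$$S=\{j:\ b\le a_j<t,\ T_j(t)\le z\}$$

*contains every agent active at $t$ with tag at most $z$ and satisfies*

$$\sum_{j\in S}\big(T_j(t)-v_j\big)\ge t-b. \tag{2}$$

*Proof.* Let $I_j$ be the set of times at which $j$ is active with tag at most $z$. It is empty or an interval of the form $(a_j,e_j]$. Let $b$ be the left endpoint of the connected component of $\bigcup_jI_j$ that contains $t$. Then $b$ is an arrival time, $b<t$, and every $j$ whose interval meets $(b,t]$ has $b\le a_j<t$. This gives the containment.

Throughout $(b,t]$ the server is busy, and it serves only agents whose current tag is at most $z$. Such an agent still has tag at most $z$ at time $t$, since tags rise continuously and only during service. So all $t-b$ units of service go to $S$. Since $x_j(t)\le T_j(t)-v_j$, (2) follows. ∎

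**Lemma A.2 (Fairness).** *If agent $i$ is active in Festina at time $t$, then $T_i(t)>V(t)$. Consequently $f_i<\bar f_i$ and $A(t)\le N(t)$.*

*Proof.* Suppose $z=T_i(t)\le V(t)$, and apply Lemma A.1. Each $j\in S$ has $T_j(t)\le\min\{V(t),F_j\}$, so GPS gave it at least $T_j(t)-v_j$ during $(b,t]$. By (2), $t-b\le\sigma(t-b)$, a contradiction. Taking $t=f_i$ gives $F_i>V(f_i)$, that is, $f_i<\bar f_i$. ∎

## Appendix B. Efficiency Analysis

For each real $m>0$, we bound the time during which *Festina* has many more than $m$ active agents while SRPT has at most $m$. We then integrate over $m$.

The potential below weights lag behind the optimum by arrival rank, as in Edmonds & Pruhs (2012). What is new is the choice of weights and the comparison of this potential with the lead over GPS.

**Weights.** Let $\theta=\sigma/\rho-1\in[0,1)$. Define $\varphi(r)=\int_1^rx^{\theta-1}dx$ for $r\ge1$, and $\varphi(r)=0$ for $r<1$. Let $\Lambda$ solve $\varphi(\Lambda)=\rho/\delta$. Explicitly,

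$$\Lambda=(\varepsilon/\delta)^{1/\theta}\ \ (\theta>0),\qquad\Lambda=e^{\rho/\varepsilon}\ \ (\theta=0),\qquad\text{so that}\quad\delta\Lambda=\varepsilon\Gamma. \tag{3}$$

Fix $m>0$ and put

$$h(x)=\min\Big\{1,\ \frac\delta\rho\,\varphi\Big(\frac{\Lambda x}m\Big)\Big\},\qquad g(x)=g_m(x)=h(x)+\frac\varepsilon4\,\mathbf 1[x>2m].$$

Both functions are nondecreasing. Also $h=0$ on $[0,m/\Lambda]$ and $h=1$ on $[m,\infty)$.

**Lemma B.1 (Drift).** *For every integer $N\ge1$,*

$$\rho\,g(N)-1+\frac\sigma N\sum_{k=1}^N\big(1-g(k)\big)^+\ \le\ -\frac\varepsilon4\,\mathbf 1[N>2m].$$

*Proof.* Since $(1-g)^+=1-h$ is nonincreasing, the sum is at most $D(N)$, where $D(x)=\int_0^x(1-h)$. We claim that

$$x\big(1-\rho h(x)\big)-\sigma D(x)\ge0\qquad(0\le x\le m). \tag{4}$$

For $x\le m/\Lambda$ the left side equals $\delta x$. For $m/\Lambda<x<m$, write $r=\Lambda x/m$. The derivative of the left side is

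$$\delta+(\sigma-\rho)h(x)-\rho xh'(x)=\delta+\delta(r^\theta-1)-\delta r^\theta=0 .$$

This proves (4), and with it the lemma for $N\le m$.

For $N>m$, (4) gives $\sigma D(N)=\sigma D(m)\le\varepsilon m$. If $N\le2m$, the left side of the lemma is at most $-\varepsilon+\varepsilon m/N\le0$. If $N>2m$, it is at most $\rho(1+\varepsilon/4)-1+\varepsilon/2\le-\varepsilon/4$. ∎

Define the set of *congested* times

$$U_m=\{t:\ A(t)>15m/\varepsilon,\ \ N^*(t)\le m\}.$$

For a set of times, $|\cdot|$ denotes Lebesgue measure.

**Lemma B.2 (Charging one window).** *For each $t\in U_m$ there is an arrival time $b<t$ such that $N\ge1$ on $(b,t]$ and*

$$\frac\varepsilon4\,\big|U_m\cap(b,t]\big|\ \le\ \int_b^tN^*(u)\,\frac{g(N(u))}{N(u)}\,du .$$

*Proof.* **Step 1: a scale at which the lead is spread out.** For each agent with $a_j<t$, define its *lead* as $\ell_j=(T_j(t)-V(t))^+$. Let $\mathcal A$ be the set of agents active in *Festina* at $t$. They all have positive lead by Lemma A.2.

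Let $E$ consist of the agents active in SRPT at $t$, together with the agents active in GPS at $t$ whose rank is at most $2m$. Then $|E|\le3m<(\varepsilon/5)|\mathcal A|$.

For any set $X$ of agents that arrived before $t$,

$$\int_0^\infty\Big(\sum_{j\in X:\ \ell_j\le y}\ell_j\Big)\frac{dy}{y^2}=\#\{j\in X:\ \ell_j>0\}.$$

Comparing $X=E$ with $X=\mathcal A$, we find $y>0$ such that

$$\sum_{j\in E:\ \ell_j\le y}\ell_j<\frac\varepsilon5\sum_{j\in\mathcal A:\ \ell_j\le y}\ell_j .$$

The right side is positive, so Lemma A.1 applies with $z=V(t)+y$. Take its $b$ and $S$. On $(b,t]$ we have $N\ge A\ge1$. Every member of $S$ has $\ell_j\le y$, and $S$ contains every member of $\mathcal A$ with $\ell_j\le y$. Hence

$$\sum_{j\in S\setminus E}\ell_j\ \ge\ \Big(1-\frac\varepsilon5\Big)\sum_{j\in S}\ell_j. \tag{5}$$

**Step 2: the lead accumulated in the window.** For $u\in(b,t]$, let

$$S(u)=\{j\in S:\ a_j<u,\ V(u)<T_j(t)\}.$$

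These agents are active in GPS at $u$, so their ranks are distinct members of $\{1,\dots,N(u)\}$. For each $j\in S$,

$$\int_b^t\mathbf 1[j\in S(u)]\,\frac{\sigma}{N(u)}\,du=\min\{V(t),T_j(t)\}-v_j=T_j(t)-v_j-\ell_j .$$

Summing over $S$ and using (2),

$$\sum_{j\in S}\ell_j\ \ge\ \int_b^t\Big(1-\frac{\sigma|S(u)|}{N(u)}\Big)du. \tag{6}$$

**Step 3: the potential.** For $j\in S$, put $d_j(u)=0$ when $u\le a_j$, and otherwise

$$d_j(u)=\Big(\min\{v_j+x_j^*(u),\ T_j(t)\}-V(u)\Big)^+ .$$

Each $d_j$ is continuous and piecewise linear. Define

$$\Phi(u)=\sum_{j\in S}g(k_j(u))\,d_j(u).$$

Then $\Phi(b)=0$. The rank $k_j$ never increases after $j$ has arrived, so all jumps of $\Phi$ are downward.

At almost every $u$, only members of $S(u)$ contribute to $\Phi'$. If SRPT has completed such an agent, then $d_j'=-\sigma/N$. For the at most $N^*$ others, $d_j'\le(x_j^*)'$, and these rates sum to at most $\rho$. Since $g(k_j)\le g(N)$,

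$$\Phi'\ \le\ \rho\,g(N)-\frac\sigma N\sum_{j\in S(u)}g(k_j)+N^*\frac{g(N)}N. \tag{7}$$

**Step 4: the potential ends above the lead.** Let $j\in S\setminus E$ have $\ell_j>0$. SRPT has completed $j$, so $d_j(t)=\ell_j$. Also $j$ is active in GPS with rank above $2m$, so $g(k_j(t))=1+\varepsilon/4$. By (5),

$$\Phi(t)\ \ge\ \Big(1+\frac\varepsilon4\Big)\Big(1-\frac\varepsilon5\Big)\sum_{j\in S}\ell_j\ \ge\ \sum_{j\in S}\ell_j .$$

Integrating (7) and subtracting (6) therefore gives

$$0\le\int_b^t\Big[\rho\,g(N)-1+\frac\sigma N\sum_{j\in S(u)}\big(1-g(k_j)\big)+N^*\frac{g(N)}N\Big]du .$$

The ranks are distinct, so Lemma B.1 bounds the first three terms together by $-\frac\varepsilon4\mathbf 1[N>2m]$. On $U_m$ we have $N\ge A>2m$, which completes the proof. ∎

**Proof of Theorem 5.1.** Fairness is Lemma A.2.

The set $U_m$ is a finite union of intervals that are open on the left and closed on the right. Apply Lemma B.2 at its last point. Then apply it at the last point of $U_m$ not exceeding the resulting $b$, and continue. The values of $b$ are decreasing arrival times, so the process ends with disjoint windows that cover $U_m$. Hence

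$$\big|\{A>15m/\varepsilon\}\big|\ \le\ \big|\{N^*>m\}\big|+\frac4\varepsilon\int_{\{N\ge1\}}N^*(u)\,\frac{g_m(N(u))}{N(u)}\,du. \tag{8}$$

We have $\int_0^1\varphi(1/r)\,dr=\int_1^\infty x^{\theta-2}dx=1/(1-\theta)$ and $\rho(1-\theta)=2\rho-\sigma$. So for each $N\ge1$, by (3),

$$\int_0^\infty\frac{g_m(N)}N\,dm\ \le\ \frac{\delta\Lambda}{\rho(1-\theta)}+\frac\varepsilon8=\frac{\varepsilon\Gamma}{2\rho-\sigma}+\frac\varepsilon8 .$$

Integrating (8) over $m\in(0,\infty)$ yields

$$\frac\varepsilon{15}\int A(t)\,dt\ \le\ \Big(\frac32+\frac{4\Gamma}{2\rho-\sigma}\Big)\mathrm{OPT}_\rho .$$

Since $\Gamma/(2\rho-\sigma)\ge1$ and $15\cdot5.5<83$, the theorem follows. ∎

## Appendix C. Lower Bounds

### C.1 Forcing Every Fair Schedule

The *overdue work* of a schedule at time $t$ is its unfinished work on agents with $\bar f_j\le t$. A $\sigma$-fair schedule has none.

The first phase below follows the classical equal-remaining-work instances against Round Robin (Motwani et al., 1994; Kalyanasundaram & Pruhs, 2000; Edmonds, 2000). The second phase makes the loss bind every fair schedule.

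**Lemma C.1.** *Let $1/2<\rho<1$, $\rho\le\sigma\le1$ and $\beta\ge0$. Let $0<\Delta<1$ satisfy $\Delta\ge20\delta$, and put $B(u)=\varepsilon-(\sigma-\rho)u$. On some workload, every schedule whose overdue work never exceeds $\beta C_{\max}$ has total JCT at least*

$$\frac{\varepsilon\Delta}{1200}\,\exp\Big(\int_0^{1-\Delta}\frac{\rho\,du}{B(u)}\Big)\,\mathrm{OPT}_\rho .$$

*Proof.* The function $B(u)=\varepsilon(1-u)+\delta u$ is positive and nonincreasing on $[0,1)$. Let $K$ be a sufficiently large integer.

**Workload.** Agents $0,\dots,K-1$ arrive at time $0$ with cost $\varepsilon/K$. Starting from $a_K=0$, define

$$C_i=B(a_i)/i,\qquad a_{i+1}=a_i+C_i/\rho\qquad(i\ge K).$$

This phase ends with the first agent $n$ for which $a_n\ge1-\Delta$. It exists because the harmonic series diverges. The gaps are $O(1/K)$, so $a_n\to1-\Delta$ as $K\to\infty$.

Put $y=C_n\le\varepsilon/K$. In the second phase, *late* agents of cost $8y$ arrive at the times $a_n+8ky/\rho\le1$, for $k=1,2,\dots$

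The identity $\sum_{i=K}^{n-1}1/i=\sum_{i=K}^{n-1}\rho(a_{i+1}-a_i)/B(a_i)$ has a Riemann sum on its right side. Therefore

$$\frac nK\ \longrightarrow\ \exp\Big(\int_0^{1-\Delta}\frac{\rho\,du}{B(u)}\Big). \tag{9}$$

**The optimum.** At speed $\rho$, every agent other than the first $K$ can be served on arrival and completed by the next arrival. The first $K$ agents then need a further time $\varepsilon/\rho<1$. So $\mathrm{OPT}_\rho\le(K+1)(2+8y/\rho)\le3K$.

**GPS.** We claim that just after agent $i$ arrives, for $K\le i\le n$, all $i+1$ agents have remaining cost $C_i$. This holds for $i=K$. If it holds for $i$, then at time $a_{i+1}$ each has remaining cost

$$C_i-\frac{\sigma C_i}{\rho(i+1)}=\frac{B(a_i)-(\sigma-\rho)C_i/\rho}{i+1}=C_{i+1}.$$

Thus GPS completes agents $0,\dots,n$ together, at some time $a_n+w$. Until then, at most $\rho w/(8y)$ late agents arrive, and each receives at most $y$. Hence

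$$\sigma w\le(n+1)y+\rho w/8 .$$

Now $ny=B(a_n)\le\varepsilon\Delta+\delta\le0.55\Delta$, and $\sigma-\rho/8\ge\frac78\cdot0.95$. So $w\le0.662\Delta+O(1/K)$, and GPS completes the first phase by time $1-\Delta/3$.

**Any schedule.** Let $u\in[1-\Delta/3,\,1-\Delta/6]$. At least $\varepsilon+\rho u-8y$ work has arrived by time $u$, so the unfinished work is at least

$$\varepsilon(1-u)-8y\ \ge\ \varepsilon\Delta/6-8y .$$

The first-phase part of it is overdue, and so is at most $\beta C_{\max}=O(1/K)$. The late agents therefore hold at least $\varepsilon\Delta/8$. Since $y\le\Delta/n$, at least $\varepsilon n/64$ of them are active.

The total JCT is thus at least $\varepsilon\Delta n/384$. Together with (9) and $\mathrm{OPT}_\rho\le3K$, this proves the lemma. ∎

**Proof of Theorem 5.2.** By (3), $\int_0^1\rho\,du/B(u)=\ln\Lambda$. Also $B\ge\delta$ on $[0,1]$.

If $\delta<1/20$, apply Lemma C.1 with $\Delta=20\delta$. The integral over $[1-\Delta,1]$ is at most $20$, so

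$$\Pi\ \ge\ \frac{e^{-20}}{60}\,\varepsilon\delta\Lambda=\frac{e^{-20}}{60}\,\varepsilon^2\Gamma .$$

If $\delta\ge1/20$, then $\Gamma\le\Lambda\le e^{20}$, and a single agent shows that $\Pi\ge\rho>1/2$. So $c_0=e^{-20}/60$ works in both cases. ∎

### C.2 The Ordinary Clock

**Proof of Theorem 5.4(1).** Since $\mathrm{OPT}_1\le\mathrm{OPT}_\rho$, we may assume $\rho<1$. With $\sigma=1$, the ratio in Lemma C.1 is $\varepsilon\Delta^{1-\rho/\varepsilon}/1200$. It tends to infinity as $\Delta\to0$, because $\rho>\varepsilon$. It remains to show that the overdue work is at most $\beta C_{\max}$. For $\alpha=1$ this is immediate from (1).

For general $\alpha$, suppose that an online scheduler has overdue work $\beta C_{\max}+\xi$ at time $t$, with $\xi>0$. Let $q$ be the number of agents that have arrived by then. Choose $t'>t+\beta C_{\max}$ so large that (1) forces all the overdue agents to complete by $t'$. Choose $\eta\in(0,1)$ with $\eta(t'-t)\le\xi/2$.

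Replace all arrivals after $t$ by *tiny* agents of cost $\zeta\le C_{\max}$, arriving every $\zeta/(1-\eta)$ time units until $t'$. This changes neither the scheduler nor GPS before time $t$, and it does not increase the largest cost.

We claim that each tiny agent has JCT $O(\zeta)$ in GPS, with a constant depending only on $q$ and $\eta$. Let $k=\lceil2q/\eta\rceil$. While at least $k$ tiny agents are active, they together receive rate at least $1-\eta/2$. A maximal such period starts with $k$ tiny agents, so its length $w$ satisfies

$$(1-\eta/2)\,w\le k\zeta+(1-\eta)\,w .$$

Hence $w\le2k\zeta/\eta$, and at most $2k/\eta$ further agents arrive during the period. GPS thus never has more than $q+k+2k/\eta$ active agents, which proves the claim.

By (1), every tiny agent arriving before $t'-\beta C_{\max}-O(\zeta)$ must complete by $t'$. The work required during $[t,t']$ is then at least

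$$\beta C_{\max}+\xi+(1-\eta)(t'-t-\beta C_{\max})-O(\zeta)\ \ge\ t'-t+\xi/2-O(\zeta).$$

For small $\zeta$ this exceeds the capacity, a contradiction. ∎

### C.3 A Bounded Finish-Time Ratio

**Proof of Theorem 5.4(2).** Rescale work so that both benchmarks have speed $1$ and the schedule has speed $1+\eta$, where $\eta=\varepsilon/\rho\le1/4$. Let $R=\lceil4/\eta^2\rceil$, and let $K$ be a large multiple of $R$.

**Workload.** For $i>K/R$, agent $i$ has cost

$$C_i=\frac1{\max\{i,K\}}-\frac1{Ri}.$$

Set $a_i=0$ for $i\le K$, and

$$a_{l+1}-a_l=\frac{l-\lfloor l/R\rfloor}{l(l+1)}\qquad(l\ge K).$$

These gaps satisfy

$$C_{l+1}\ \le\ a_{l+1}-a_l\ \le\ \min\Big\{\frac1{l+1},\ C_{l+1}+\frac1{l(l+1)}\Big\}. \tag{10}$$

In particular, $a_l-a_i\le\ln(l/i)$ for $l\ge i\ge K$. It follows that $C_i\le e^{-a_i}/K$ for all $i$.

**GPS.** By induction on $l\ge K$, we have $V(a_l)=1/K-1/l$, and the agents active during $(a_l,a_{l+1})$ are those with $l/R<i\le l$. Agent $i$ therefore completes at time $a_{Ri}$, and its JCT is at most $\ln R$.

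Keep only the agents that arrive by time $1/\eta$. This leaves their virtual arrival and finish times unchanged, and it does not increase the number of active agents at any virtual time. Their JCTs in GPS remain at most $\ln R$.

**The optimum.** Serve each agent $i>K$ during $[a_i+1/K-C_i,\ a_i+1/K]$. By (10) these intervals do not overlap. Since the gaps are at least $1/(2(l+1))$, there are $O_\eta(K)$ such agents, and they contribute $O_\eta(1)$ to the total JCT.

The at most $K$ initial agents have total cost at most $1$, so they can be completed by time $1/\eta+2$. For large $K$, the optimum is at most $2K/\eta$.

**Any schedule.** The initial work is at least $1-(1+\ln R)/R\ge1-2/\sqrt R\ge1-\eta$. By (10), at least $u-2/K$ further work arrives during $(0,u]$, for $u\le1/\eta$. So for $u\in[1/\eta-4,\,1/\eta-3]$, the unfinished work is at least

$$1-\eta-\eta u-2/K\ \ge\ \eta .$$

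Take $K\ge\beta$. By (1), an agent active at such a time has $a_i\ge u-\alpha\ln R-1$, and hence cost at most $R^\alpha e^{5-1/\eta}/K$. At least $\eta KR^{-\alpha}e^{1/\eta-5}$ agents are therefore active for one unit of time.

The ratio is at least $\frac12\eta^2R^{-\alpha}e^{1/\eta-5}$. Substituting $1/\eta=1/\varepsilon-1$, $\eta\ge\varepsilon$ and $R\le5/\eta^2\le\varepsilon^{-3}$ gives the claim, since $2e^6<1000$. ∎

## Appendix D. Implementation Details

We prove Theorem 5.5 by a busy-period argument of the kind used by Parekh & Gallager (1993), Chen et al. (2017) and Yang et al. (2025).

**Schedule.** Simulate *Festina* with capacity $\mu$ and $L_j=C_j$, and order agents by their simulated completion times $f_j$. This order is known online among the agents that have arrived. Those completed in the simulation come first, and the rest follow by $(F_j,j)$.

In each iteration, list the started, unfinished inferences in the order in which they started. Append the unstarted inferences in the order of their agents. Run the longest prefix of the list that fits in memory.

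**Proof of Theorem 5.5.** We use two facts.

1. If an inference is left out, the inferences ahead of it do more than $\mu$ work in that iteration. This holds because no inference needs more than $\kappa M$.
2. The started inferences never have more than $\tau M$ remaining work. Indeed, they all ran in the most recent iteration that started an inference, so their prompt lengths sum to at most $M$.

Let the last inference of agent $j$ start in iteration $e$. Let $b\le e$ be least such that each of the iterations $b,\dots,e-1$ leaves out an unstarted inference of some agent $i$ with $f_i\le f_j$. Then $b\le a_j$.

The work in these iterations goes to inferences started before $b$, or to agents with $a_i\ge b$ and $f_i\le f_j$. The simulation serves the latter agents entirely within $[b,f_j]$. Hence

$$\mu(e-b)\le\tau M+\mu(f_j-b),\qquad\text{so}\qquad e\le f_j+\frac\tau{1-\kappa}.$$

By the two facts, a started inference is left out in at most $\tau M/\mu=\tau/(1-\kappa)$ iterations. It runs in $d\le\tau$ iterations. Agent $j$ therefore completes by time $f_j+3\tau/(1-\kappa)$. ∎

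## Appendix E. Additional Related Works

The term finish-time fairness comes from Themis (Mahajan et al., 2020), and VTC (Sheng et al., 2024) brought fair queuing to LLM serving. Feng et al. (2026) give competitive KV-cache schedulers for requests that are all available at time zero, without a fairness constraint.

In queueing theory, fairness relative to processor sharing has been studied in expectation for each job size (Bansal & Harchol-Balter, 2001; Wierman & Harchol-Balter, 2003). The guarantees here hold for every agent on every workload.

Finally, Step 1 of Lemma B.2 plays the role of the charging across size scales in Kalyanasundaram & Pruhs (2000), with the lead over GPS in place of attained service.
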